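\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{definition}{\underline{Definition}}[section]
\newtheorem{theorem}{\underline{Theorem}}[section]
\newtheorem{lemma}{\underline{Lemma}}[section]
\newtheorem{corollary}{\underline{Corollary}}[section]
\newtheorem{remark}{\underline{Remark}}[section]
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}

\title{Approximation Limits of Cooperative Local Caching Under Heterogeneous File Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In cooperative local caching, mobile terminals (MTs) from different interest groups store files at random and serve each other over short-range links. For Poisson distributed MTs, Guo, Duan and Zhang posed the joint choice of the groups' caching distributions as a non-convex utility maximization problem. They proposed a coordinate descent algorithm, with no bound on its distance from the optimum. In this paper, we determine how far that algorithm can be improved when an MT has on average at least $\mu$ neighbours from every group and $\mu$ is large. We first show that, in the worst case, a fixed point of coordinate descent loses a fraction $\kappa/\mu^2+O(\mu^{-3})$ of the optimal utility, where $\kappa=0.3238\ldots$ is explicit and does not depend on the cache size. Next, for caches of $M\le e^{\sqrt\mu}$ files, we give a polynomial-time algorithm whose loss is at most of order $\ln^2(M\mu)/(M\mu^2(M+\mu))$. Finally, we prove in the same range that this order is optimal unless $\mathrm{P}=\mathrm{NP}$, even for equal densities and equal weights, when the number of groups is part of the input. For the original single-file model, the worst-case loss can thus be lowered from order $\mu^{-2}$ to order $\mu^{-3}\ln^2\mu$ and, unless $\mathrm{P}=\mathrm{NP}$, no further in polynomial time.
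\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{aching} popular files on mobile terminals (MTs) lets a cellular network serve part of its peak traffic over short-range links \cite{Ji}. Since the MTs move, their caches are usually filled at random, and the design task is to choose the caching probabilities. With Poisson distributed MTs that share one preference and one caching distribution, this is a convex problem. Real users have different tastes, however. An MT's cache then has two competing uses, as it serves both its owner and neighbours who want other files.

Guo, Duan and Zhang \cite{GDZ} modelled this conflict by dividing the MTs into interest groups. They formulated full cooperation as the maximization of a weighted sum of the groups' file discovery probabilities, observed that the problem is non-convex, and optimized one group at a time. Solving the problem optimally was left as a difficulty. This raises two questions: how much utility can their algorithm lose, and how much of that loss can any efficient algorithm recover? We answer both in terms of a lower bound $\mu$ on the mean number of neighbours that an MT has from each group. We allow caches of $M$ files, and the model of \cite{GDZ} is the case $M=1$.

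This paper makes three contributions.
\begin{itemize}
\item \emph{Exact leading loss of coordinate descent:} In Section~\ref{sec:cd}, we prove for all $\mu>0$ and all $M$ that every fixed point of the algorithm of \cite{GDZ} loses at most a fraction $\kappa/\mu^2+0.72/\mu^3$ of the optimal utility, where $\kappa=0.3238\ldots$. A two-group example shows that $\kappa$ is best possible as $\mu\to\infty$. For large $\mu$, a second example forces a loss of $0.23/\mu^2$ under the initializations used in \cite{GDZ}.

\item \emph{An algorithm with a loss of smaller order:} In Section~\ref{sec:lp}, for large $\mu$ and $M\le e^{\sqrt\mu}$, we give a polynomial-time algorithm with loss $O(\Delta(\mu,M))$, where
\begin{align}\label{eq:Delta}
\Delta(\mu,M)=\frac{\ln^2(M\mu)}{M\mu^2(M+\mu)}.
\end{align}

\item \emph{A matching lower bound:} In Section~\ref{sec:hard}, for the same range of $\mu$ and $M$, we prove that every polynomial-time algorithm has worst-case loss $\Omega(\Delta(\mu,M))$ unless $\mathrm{P}=\mathrm{NP}$. The hard instances have many groups, all of equal density and weight. The squared logarithm in (\ref{eq:Delta}) and the change of behaviour at $M\approx\mu$ are therefore properties of the problem itself.
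\end{itemize}

\subsection{Related Work}
Random caching under a common preference is studied in \cite{Ji,BG,CPK}. For deterministic caching with an arbitrary contact structure, optimal placement is NP-hard and admits constant-factor approximations \cite{Femto}. Chen and Yang \cite{CY} extended this to individual preferences and gave a factor $1/2$ for alternating optimization. These hardness proofs encode the instance in the contact graph. They do not apply to the model of \cite{GDZ}, where all MTs see statistically identical neighbourhoods. Lee and Molisch \cite{LM} optimized preference-aware random caching one user at a time and proved convergence to a stationary point.

The objective of \cite{GDZ} is monotone and has non-positive second derivatives. General results on continuous submodular maximization therefore give a factor $1/2$ at stationary points \cite{HSK}, and factors arbitrarily close to $1-1/e$ in polynomial time \cite{Bian}. We know of no stronger published guarantee and no published hardness result for this problem. Our bound for fixed points exceeds $1-1/e$ once $\mu\ge1.5$.

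Our algorithm builds on classical ideas. A separable problem with few coupling constraints has a small duality gap, by the Shapley--Folkman argument of Aubin and Ekeland \cite{AE}, sharpened by Udell and Boyd \cite{UB}. That bound charges the full non-convexity of one term per constraint, which is too weak here when a few files carry most of the demand. We combine its counting step with an estimate on the dual prices. The counting of fractional variables also appears in scheduling \cite{LST}, and our second rounding uses the method of Beck and Fiala \cite{BF}. The lower bound starts from bounded three-dimensional matching \cite{Kann,Petrank} and passes through an edge assignment problem similar to graph balancing \cite{EKS}.

\section{System Model}\label{sec:model}
This section recalls the model of \cite{GDZ} and proves an inequality that is used in both upper bounds. Table~\ref{tab:symbols} lists the main notation. The symbols $O$, $\Omega$ and $\Theta$ hide absolute constants only, and $\mu_*$ denotes a sufficiently large absolute constant.

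\begin{table}[t]
\caption{Main Notation.}\label{tab:symbols}
\centering
\begin{tabular}{ll}
\hline
Symbol & Meaning\\
\hline
$K$, $F$, $M$ & Numbers of groups, of files, and of files per cache\\
$\mu_k$ & Mean number of neighbours from group $k$\\
$\mu$, $\eps$, $m$ & Lower bound on all $\mu_k$; $\eps=1/\mu$; $m=M\mu$\\
$r_{k,f}$, $c_{k,f}$ & Request and caching probabilities\\
$a_{k,f}$, $R_f$ & Weighted demand for file $f$ from group $k$, and in total\\
$z_{k,f}$, $x_f$ & Mean nearby copies of $f$ from group $k$, and in total\\
$s_f$ & Share of the demand for $f$ met by own caches\\
$\cU$, $\cU^*$ & Weighted-sum utility and its maximum\\
\hline
\end{tabular}
\end{table}

\subsection{Cooperative Local Caching With Interest Groups}
There are $K$ groups of MTs, located according to independent homogeneous Poisson point processes with densities $\lambda_k$. Two MTs within distance $d$ are neighbours, so an MT has on average $\mu_k=\pi d^2\lambda_k$ neighbours from group $k$. An MT of group $k$ requests file $f\in\{1,\dots,F\}$ with probability $r_{k,f}>0$. Independently of the other MTs, it stores $M\le F$ distinct files, and file $f$ is among them with probability $c_{k,f}$. A \emph{placement} is a family of vectors $\bm c_k=(c_{k,f})_f$ with
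\begin{align}\label{eq:feas}
0\le c_{k,f}\le1,\qquad \sum_f c_{k,f}=M.
\end{align}
Every such vector is realized by some random choice of $M$ files \cite{BG}.

Let $z_{k,f}=\mu_kc_{k,f}$. By Poisson thinning, the number of neighbours that hold $f$ is Poisson with mean $x_f=\sum_kz_{k,f}$, which we call the \emph{level} of $f$. As in \cite{GDZ}, an MT of group $k$ thus finds its requested file in its own cache or at a neighbour with probability
\begin{align}
\cU_k=\sum_f r_{k,f}\big(1-(1-c_{k,f})e^{-x_f}\big).
\end{align}

\subsection{Definition of the Utility Loss}
Given weights $w_k\ge0$ that sum to one, the problem of full cooperation is
\begin{align*}
\mathrm{(P1)}:~\max_{\{\bm c_k\}}~~\cU=\sum_kw_k\,\cU_k\quad\text{s.t. (\ref{eq:feas})}.
\end{align*}
The \emph{social weights} are $w_k=\lambda_k/\sum_j\lambda_j$.

\begin{definition}
An instance of (P1) is \emph{$\mu$-dense} if $\mu_k\ge\mu$ for every $k$. The \emph{loss} of a placement is $1-\cU/\cU^*$, where $\cU^*$ is the optimal value of (P1).
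\end{definition}

Define the \emph{demands} $a_{k,f}=w_kr_{k,f}$ and $R_f=\sum_ka_{k,f}$. Put $\beta_{k,f}=a_{k,f}/(R_f\mu_k)$ and $s_f=\sum_k\beta_{k,f}z_{k,f}$. Then
\begin{align}\label{eq:U}
\cU=\sum_fR_f\,u(x_f,s_f),\quad u(x,s)=1-(1-s)e^{-x}.
\end{align}
In a $\mu$-dense instance, with $\eps=1/\mu$, we have $0\le\beta_{k,f}\le\eps$ and $0\le s_f\le\min\{1,\eps x_f\}$. The \emph{marginal utility} of group $k$ at file $f$ is
\begin{align}\label{eq:marg}
\frac{\partial\cU}{\partial z_{k,f}}=e^{-x_f}\Big(\sum_ja_{j,f}(1-c_{j,f})+\frac{a_{k,f}}{\mu_k}\Big)\ge0 .
\end{align}
Hence unused cache space can be filled arbitrarily without lowering $\cU$. Scaling all demands by a common factor does not change the loss. Consequently, when the densities are equal, any positive matrix $(a_{k,f})$ with equal row sums describes an instance with social weights.

\subsection{A Bound on the Non-concavity}
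The amount by which $u(x',s')$ exceeds the tangent plane of $u$ at $(x,s)$ is
\begin{align}\label{eq:D}
D(x,s;x',s')=e^{-x}\big[(1-s')(1-e^{-t})-(1-s)t\big],
\end{align}
where $t=x'-x$. This follows from $\nabla u=e^{-x}(1-s,\,1)$.

\begin{lemma}\label{lem:tangent}
Suppose that $0\le s\le\min\{1,\eps x\}$ and $0\le s'\le\min\{1,\eps x'\}$. Then, with $y=\min\{x,x'\}$,
\begin{align}
D(x,s;x',s')\le\tfrac12e^{-y}\big((\eps y)^2+(\eps y)^3\big).
\end{align}
\end{lemma}
\begin{proof}
If $t\ge0$, the bracket in (\ref{eq:D}) is at most $1-e^{-t}-(1-s)t$. The supremum of this over $t\ge 0$ is
\[
s+(1-s)\ln(1-s)=\sum_{i\ge2}\frac{s^i}{i(i-1)}\le\frac{s^2+s^3}{2}.
\]
If $t<0$, put $v=-t$. Then
\[
D\le e^{-x'}\big[ve^{-v}-(1-s')(1-e^{-v})\big].
\]
This bracket is largest at $v=s'$, where it equals $e^{-s'}-1+s'\le s'^2/2$. Now use $s\le\eps y$ in the first case and $s'\le\eps y$ in the second.
\end{proof}

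\section{Full Cooperation by Coordinate Descent}\label{sec:cd}
Algorithm~I of \cite{GDZ} visits the groups cyclically, starting with group~1, and maximizes $\cU$ over $\bm c_k$ with the other groups fixed. We call it \emph{coordinate descent} and take each update to be exact. A \emph{fixed point} is a placement that no single update can improve. If the iterates converge, their limit is a fixed point by continuity. Define
\begin{align}
\kappa=\max_{y>0}\frac{y^2}{2(e^y-1)}=0.3238\ldots,
\end{align}
where the maximum is attained at $\xi=1.5936\ldots$.

\begin{theorem}\label{thm:cd}
For all $\mu>0$ and $M\ge1$, every fixed point of coordinate descent on a $\mu$-dense instance has loss at most $\kappa/\mu^2+0.72/\mu^3$.
\end{theorem}
\begin{proof}
Let $\bm z$ be the fixed point and $\bm z^*$ an optimal placement. Adding the first-order conditions of the $K$ groups gives $\nabla\cU(\bm z)\cdot(\bm z^*-\bm z)\le0$. Since $x_f$ and $s_f$ are linear in $\bm z$,
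\[
\cU^*-\cU(\bm z)\le\sum_fR_f\,D(x_f,s_f;x_f^*,s_f^*).
\]
We have $\max_{y>0}y^3/(2(e^y-1))=0.710\ldots$. By Lemma~\ref{lem:tangent}, the term of file $f$ is therefore at most $(\kappa\eps^2+0.72\eps^3)R_f(1-e^{-y})$, where $y=\min\{x_f,x_f^*\}$. Finally, $1-e^{-y}\le u(x_f^*,s_f^*)$, and summing over $f$ proves the claim.
\end{proof}

The next theorem shows that the leading term cannot be reduced. Part (b) covers the uniform, adaptive and randomized initializations of \cite{GDZ}, provided that the last of these treats the files symmetrically.

\begin{theorem}\label{thm:example}
Let $\mu\ge\mu_*$ and $M\ge1$. Consider $\mu$-dense instances with two groups of equal density and with social weights.
\begin{itemize}
\item[(a)] One such instance has a fixed point that is a strict local maximum and has loss at least $\kappa/\mu^2-O(\mu^{-3})$.
\item[(b)] For every $\delta>0$, there is such an instance with a fixed point of loss at least $0.23/\mu^2$ that coordinate descent reaches from the start $c_{k,f}=M/F$ and from the start $c_{k,f}=Mr_{k,f}$. It is also reached with probability at least $1-\delta$ from any random start whose law is invariant under permutations of the files.
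\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:example}.
\end{proof}

\begin{remark}
In these examples, the two groups cache disjoint sets of files. The utility rises if they exchange the sets and adjust the levels slightly, but neither group can usefully move alone. Since $\delta$ is arbitrary, no fixed number of random restarts removes the loss.
\end{remark}

\section{Full Cooperation by Linear Programming}\label{sec:lp}
In this section and the next, the inputs $\mu_k$, $w_k$ and $r_{k,f}$ are rational, and $\mu$ and $M$ are integers with
\begin{align}\label{eq:range}
\mu\ge\mu_*,\qquad 1\le M\le e^{\sqrt\mu}.
\end{align}
Let $m=M\mu$. Condition (\ref{eq:range}) ensures that $m$ is large and that $\eps\ln m=O(\mu^{-1/2})$ is small.

If file $f$ is cached by group $k$ alone at level $x$, its utility is
\begin{align}
g_{k,f}(x)=R_f\,u(x,\beta_{k,f}x).
\end{align}
Because $u$ is affine in $s$, the utility of any file with $x_f>0$ is an average of such terms:
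\begin{align}\label{eq:mix}
R_f\,u(x_f,s_f)=\sum_k\frac{z_{k,f}}{x_f}\,g_{k,f}(x_f).
\end{align}
We therefore let each file choose a distribution over groups and levels. Put $X=\lceil4\ln m\rceil$ and $h=m^{-4}$, and let $x$ range over the grid $\{0,h,2h,\dots,X\}$. Compute rationals $\hat g_{k,f}(x)$ between $(1-h^2)g_{k,f}(x)$ and $g_{k,f}(x)$, and consider the linear program
\begin{align*}
\mathrm{(P2)}:~\max_{\pi\ge0}~~&\sum_{k,f,x}\hat g_{k,f}(x)\,\pi_{k,f,x}\\
\text{s.t.}~~&\sum_{k,x}\pi_{k,f,x}=1\quad\text{for all }f,\\
&\sum_{f,x}x\,\pi_{k,f,x}\le M\mu_k\quad\text{for all }k.
\end{align*}
The left side of the last constraint is the \emph{load} of group $k$. A triple $(k,f,x)$ is \emph{active} if $\pi_{k,f,x}>0$. The algorithm in Table~\ref{tab:alg} solves (P2) and rounds the solution in one of two ways, depending on the cache size.

\begin{table}[t]
\caption{Linear Programming Algorithm for Problem (P1).}\label{tab:alg}
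\hrule\vspace{1mm}
\begin{enumerate}
\item \textbf{If} $m\ge FX$, return $c_{k,f}=M/F$.
\item Compute a basic optimal solution $\pi$ of (P2).
\item \textbf{If} $M\le\mu$ (averaging), set $z_{k,f}=\sum_xx\,\pi_{k,f,x}$.
\item \textbf{If} $M>\mu$ (selection):
\begin{enumerate}
\item Select one active triple $(k,f,x)$ for each file, so that each load changes by at most $2X$ (see Appendix~\ref{app:lp}). Set $z_{k,f}=x$ for these triples and all other entries to zero. Call the new loads $Z_k$.
\item For each group with $Z_k\ge M\mu_k-2X$, multiply all $z_{k,f}$ by $M\mu_k/Z_k$.
\end{enumerate}
\item Set $c_{k,f}=z_{k,f}/\mu_k$ and fill any unused cache space.
\end{enumerate}
\vspace{1mm}\hrule
\end{table}

\begin{theorem}\label{thm:lp}
There is an absolute constant $C_1$ such that, under (\ref{eq:range}), the algorithm in Table~\ref{tab:alg} runs in polynomial time and has loss at most $C_1\Delta(\mu,M)$ on every $\mu$-dense instance.
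\end{theorem}
\begin{proof}
See Appendix~\ref{app:lp}.
\end{proof}

\begin{remark}
The form of (\ref{eq:Delta}) has a simple informal reading. If $\gamma$ is the price of cache space, the total utility is at least about $\gamma Km$. At most $K$ files need rounding. For such a file at level $x$, averaging costs about $\gamma x^2/\mu^2$, while selection costs about $\gamma x^2/m$. The file itself contributes about $\gamma e^x$ to the utility, so the relative loss is largest near $x=\ln m$. The lower bound below uses files at this scale.
\end{remark}

\section{Limit of Polynomial-Time Cooperation}\label{sec:hard}
We now show that Theorem~\ref{thm:lp} is optimal up to its constant. We use the following theorem of Petrank \cite{Petrank}, which strengthens \cite{Kann}. An instance of bounded three-dimensional matching consists of three disjoint sets of $n$ elements and a family of triples, each with one element from each set. Every element lies in at least one and at most three triples. For some absolute $\delta_0>0$, it is NP-hard to distinguish instances with $n$ disjoint triples from instances with at most $(1-\delta_0)n$ disjoint triples.

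Consider a graph with edge weights and with a target $b_k$ at each vertex $k$. An \emph{assignment} gives each edge to one of its endpoints. A vertex is \emph{satisfied} if the total weight that it receives equals its target.

\begin{lemma}\label{lem:orient}
There is an absolute $\delta_1>0$ with the following property. Given a bipartite graph with $K$ vertices, degrees at most $4$, weights in $\{1,3\}$ and targets in $\{0,1,2,3\}$, it is NP-hard to distinguish between two cases:
\begin{itemize}
\item[(Y)] some assignment satisfies every vertex;
\item[(N)] every assignment leaves at least $\delta_1K$ vertices unsatisfied.
\end{itemize}
\end{lemma}
\begin{proof}
Create vertices $v,v'$ for each element $v$, and $T,T'$ for each triple $T$. Join $T$ to $T'$ with weight $3$. For each $v\in T$, add edges $Tv$ and $T'v'$ of weight $1$. The targets are $3$ at $T$ and $T'$, $1$ at $v$, and $\deg(v)-1$ at $v'$. The vertices of types $T$ and $v'$ form one side of a bipartition, and $K\le12n$.

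Suppose that there are $n$ disjoint triples. For each of them, give $TT'$ to $T$, each $Tv$ to $v$, and each $T'v'$ to $T'$. For every other triple, give these edges to their other endpoints. All vertices are then satisfied.

Conversely, take an assignment with $B$ unsatisfied vertices. Keep a triple $T$ if it receives $TT'$ and if it and its three elements are satisfied. A kept triple gives all its unit edges to its elements, so the kept triples are disjoint. Suppose that an element $v$, its triples, and all their elements are satisfied. Then $v$ receives an edge from some $T$. This $T$ must receive $TT'$, so it is kept and covers $v$. Each unsatisfied vertex violates the supposition for at most seven elements. Hence at most $7B$ elements are uncovered. If there are at most $(1-\delta_0)n$ disjoint triples, then $B\ge3\delta_0n/7\ge\delta_0K/28$.
\end{proof}

In the reduction to caching, vertices become groups and edges become popular files. Sharing an edge file between its two groups incurs a small penalty, and so does missing a target.

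\begin{theorem}\label{thm:hard}
There is an absolute constant $C_2>0$ such that the following holds for every fixed $\mu$ and $M$ satisfying (\ref{eq:range}). Given a rational $v$ and an instance of (P1) with $\mu_k=\mu$ and $w_k=1/K$ for all $k$, it is NP-hard to distinguish
\[
\cU^*\ge v\qquad\text{from}\qquad\cU^*\le v-2C_2\Delta(\mu,M).
\]
Here $K$ and $F$ are part of the input.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:hard}.
\end{proof}

Since $\cU^*\le1$, a placement with loss at most $C_2\Delta$ has utility at least $\cU^*-C_2\Delta$. Evaluating that utility would decide the problem in Theorem~\ref{thm:hard}. Together with Theorem~\ref{thm:lp}, this gives our main conclusion.

\begin{corollary}
Assume $\mathrm{P}\ne\mathrm{NP}$ and (\ref{eq:range}). The infimum, over polynomial-time algorithms, of the worst-case loss on $\mu$-dense instances is $\Theta(\Delta(\mu,M))$. For $M=1$ it is $\Theta(\mu^{-3}\ln^2\mu)$. In particular, the social utility maximization problem of \cite{GDZ} has no polynomial-time approximation scheme.
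\end{corollary}

\section{Numerical Results}
Theorem~\ref{thm:cd} has explicit constants, and Table~\ref{tab:num} evaluates it for groups of equal density. The entries hold for all preferences, weights and cache sizes. The second row is the main two-group setting of \cite{GDZ}, where every fixed point is thus guaranteed at least $96.7\%$ of the global optimum. The constants $\mu_*$, $C_1$ and $C_2$ have not been optimized, and we do not claim that the algorithm in Table~\ref{tab:alg} is better at these densities. Its output can be used to start coordinate descent, which never lowers the utility.

\begin{table}[t]
\caption{Upper Bound on the Loss at Any Fixed Point.}\label{tab:num}
\centering
\begin{tabular}{cccc}
\hline
$d$ (m) & $\lambda_k$ (MTs per m$^2$) & $\mu$ & Loss at most\\
\hline
5 & 0.03 & 2.36 & $11.4\%$\\
5 & 0.05 & 3.93 & $3.3\%$\\
5 & 0.09 & 7.07 & $0.86\%$\\
10 & 0.05 & 15.71 & $0.15\%$\\
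\hline
\end{tabular}
\end{table}

\section{Conclusions and Future Work}
We have measured the cost of non-convexity in cooperative local caching when every interest group is dense. Coordinate descent has worst-case loss $(\kappa+o(1))/\mu^2$ at its fixed points, whatever the cache size. For large $\mu$ and $M\le e^{\sqrt\mu}$, rounding one linear program lowers the loss to $O(\Delta(\mu,M))$, and this order is optimal in polynomial time unless $\mathrm{P}=\mathrm{NP}$.

Three questions remain. The first is the leading constant of the polynomial-time threshold. The second is the threshold for sparse groups, or for caches larger than (\ref{eq:range}) allows. The third is the complexity of solving (P1) exactly for a fixed number of groups, which our reduction does not address.

\appendices
\section{Proof for Theorem \ref{thm:example}}\label{app:example}
\emph{Step 1: A stationary placement.}
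Let $n=\lceil\mu/\xi\rceil$, $\mu_1=\mu_2=n\xi$ and $\eps'=1/(n\xi)$. For an integer $N\ge n$, put $\zeta=n\xi/N$. The library consists of a class $\cA$ of $Mn$ files and a class $\cB$ of $MN$ files. With $p=1/(2n-1+1/\xi)$, the demands are
\[
(a_{1,f},a_{2,f})=\begin{cases}(1+p,\;p),&f\in\cA,\\ (e^{\zeta-\xi},\;0),&f\in\cB.\end{cases}
\]
In the placement $\bm c^\circ$, group~1 caches each file of $\cA$ with probability $1/n$, and group~2 caches each file of $\cB$ with probability $1/N$. The levels are $\xi$ on $\cA$ and $\zeta$ on $\cB$.

The choice of $p$ gives $(1+p)(1-1/n)+p+\eps'p=1$. By (\ref{eq:marg}), the marginal utility at every file is therefore $e^{-\xi}(1+\eps')$ for group~1 and $e^{-\xi}$ for group~2. The linear term thus vanishes in every feasible direction, and any other placement gains exactly $\sum_fR_fD(x_f,s_f;x'_f,s'_f)$ over $\bm c^\circ$.

\emph{Step 2: A better placement.}
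Take $(z'_{1,f},z'_{2,f})=(1/n,\xi)$ on $\cA$ and $(\zeta-1/N,0)$ on $\cB$. Each group has total load $Mn\xi$, so this is feasible. On $\cA$ we have $x'-x=1/n$, $s=1/n+O(n^{-2})$ and $s'=O(n^{-2})$. On $\cB$ we have $x'-x=-1/N$, $s=0$ and $s'=(1-\eps')/N$. By (\ref{eq:D}), up to factors $1+O(1/n)$, the quantity $R_fD$ equals $e^{-\xi}/(2n^2)$ on $\cA$ and $e^{-\xi}/(2N^2)$ on $\cB$. Moreover,
\[
\cU(\bm c^\circ)=(1+O(1/n))\,Me^{-\xi}\big[n(e^\xi-1)+N(e^\zeta-1)\big].
\]
Hence the loss of $\bm c^\circ$ is at least
\begin{align}\label{eq:exloss}
\frac{(1-O(1/n))\,(1+n/N)}{2n^2\,\big[e^\xi-1+(N/n)(e^\zeta-1)\big]}.
\end{align}
For $N=n$, this is $\kappa/\mu^2-O(\mu^{-3})$. For $N\ge n^2$, it is at least $\kappa'/\mu^2-O(\mu^{-3})$, where
\[
\kappa'=\frac{\xi^2}{2(e^\xi-1+\xi)}=0.2302\ldots.
\]

\emph{Step 3: Strictness and social weights.}
On $\cA$, raise $a_{1,f}$ by $n^{-3}$ and lower $a_{2,f}$ by $n^{-3}(1-1/n)$. At $\bm c^\circ$, this leaves the sum over $j$ in (\ref{eq:marg}) unchanged. The marginal utility of group~1 is now strictly larger on $\cA$ than on $\cB$, and the reverse holds for group~2. Both margins are independent of $N$. All utilities change by $O(M/n^2)$, while the gain in Step~2 is $\Omega(M/n)$, so (\ref{eq:exloss}) still holds.

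Group~2 has the smaller total demand. Spread the difference evenly over many new files, and then add a tiny common constant to all demands. The demands are now positive and have equal row sums. With enough new files and a small enough constant, (\ref{eq:exloss}) and the strict inequalities persist, and the new files have smaller marginal utilities than all others. By symmetry, each group's marginal utilities remain equal within each class.

Thus $\bm c^\circ$ satisfies the Karush--Kuhn--Tucker conditions with strict complementarity. Differentiating (\ref{eq:marg}) shows that $\cU$ is strictly concave in each $\bm c_k$, so $\bm c^\circ$ is a fixed point. Each file has at most one positive variable at $\bm c^\circ$, so the Hessian restricted to these variables is diagonal and negative definite. By the second-order sufficient conditions, $\bm c^\circ$ is a strict local maximum. Taking $N=n$ proves (a).

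\emph{Step 4: Initializations.}
Suppose that the start has $c_{2,f}\le\omega$ on $\cA$. We choose a small $\omega>0$ depending only on $n$ and $M$, then a large $N\ge n^2$, and then the new files and the tiny constant of Step~3.

Consider the best update of group~1 among vectors supported on $\cA$. It is unique, and it depends continuously on the demands and on $\bm c_2$, through their entries on $\cA$ only. It equals $\bm c_1^\circ$ when $\bm c_2$ vanishes on $\cA$. We can therefore make it arbitrarily close to $\bm c_1^\circ$, with marginal utilities on $\cA$ arbitrarily close to $e^{-\xi}(1+\eps'+\eps'n^{-3})$. Outside $\cA$, the marginal utility of group~1 is at most $e^{\zeta-\xi}(1+\eps')$, up to the tiny perturbation. This is smaller when $N$ is large, because $\zeta\to0$. By concavity, the restricted update is the actual update.

Since $\bm c_1$ is now supported on $\cA$ and close to $\bm c_1^\circ$, the strict inequalities for group~2 still hold at $\bm c_2^\circ$. Hence group~2 updates to $\bm c_2^\circ$. Group~1 then updates to $\bm c_1^\circ$.

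Both deterministic starts in (b) are feasible for large $N$ and have $c_{2,f}=O(1/N)$ on $\cA$. For a permutation-invariant random start, $\sum_{f\in\cA}c_{2,f}$ has mean $M^2n/F\le Mn/N$. By Markov's inequality, this sum exceeds $\omega$ with probability at most $\delta$ when $N$ is large. Since $\kappa'>0.23$, part (b) follows. \hfill$\square$

\section{Proof for Theorem \ref{thm:lp}}\label{app:lp}
Note that $h=O(\Delta)$, because $M\mu^2(M+\mu)\le2m^3$. If $m\ge FX$, the uniform placement has all levels at least $X$, so its loss is at most $e^{-X}\le h$. Otherwise $m=O(F^2)$. Then (P2) has polynomial size, and a basic optimal solution can be computed in polynomial time. Let $V$ be its value.

By (\ref{eq:range}), we may assume that $\eps X\le1/4$ and $4X^2\le m$. For $g=g_{k,f}$ and $0\le x\le2X$, direct calculation gives
\begin{align}
&\tfrac12R_f\min\{x,1\}\le R_f(1-e^{-x})\le g(x)\le R_f,\label{eq:g1}\\
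&0\le g'(x)\le2R_fe^{-x},\qquad|g''(x)|\le2R_fe^{-x}.\label{eq:g2}
\end{align}

\emph{Step 1: The relaxation satisfies $V\ge(1-3h)\,\cU^*$.}
Take an optimal placement $\bm z^*$. A file with $x_f^*=0$ chooses level zero. Any other file chooses group $k$ with probability $z^*_{k,f}/x^*_f$. If $x_f^*\ge X$, it chooses level $X$, where $g\ge(1-h)R_f$. Otherwise it independently rounds $x_f^*$ to an adjacent grid point, preserving the mean. The variance is at most $h\min\{x_f^*,1\}$, so (\ref{eq:g1}) and (\ref{eq:g2}) show that the expected value of $g$ is at least $(1-2h)g(x_f^*)$. No load increases. The claim follows from (\ref{eq:mix}) and $\hat g\ge(1-h^2)g$.

\emph{Step 2: Prices.}
By linear programming duality, there are prices $\nu_k\ge0$ such that
\begin{align}\label{eq:dual}
V=\sum_f\alpha_f+\sum_k\nu_kM\mu_k,
\end{align}
where $\alpha_f=\max_{k,x}\{\hat g_{k,f}(x)-\nu_kx\}\ge0$. Every active triple attains this maximum, and $\nu_k=0$ whenever the constraint of group $k$ is slack. By (\ref{eq:dual}),
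\begin{align}\label{eq:gamma}
\sum_k\nu_k\le\frac Vm,\qquad\gamma:=\min_k\nu_k\le\frac{V}{Km}.
\end{align}
We claim that every active triple $(k,f,x)$ satisfies
\begin{align}
R_fe^{-x}&\le3(\gamma+hR_f),\label{eq:miss}\\
|g'_{k,f}(x)-\nu_k|&\le2hR_f\qquad\text{if }x>0.\label{eq:foc}
\end{align}

If $x>X-1$, then (\ref{eq:miss}) follows from $e^{-X}\le h$. Otherwise, compare the triple with $(j,f,x+1)$, where $\nu_j=\gamma$. Using $\nu_k\ge\gamma$ and $\beta_{k,f}x\le1/4$, we obtain
\[
R_f(1-e^{-x-1})-h^2R_f-\gamma\le R_f\big(1-\tfrac34e^{-x}\big).
\]
This gives (\ref{eq:miss}), since $3/4-1/e>1/3$.

Comparing with $(k,f,x-h)$ and using (\ref{eq:g2}) gives $g'_{k,f}(x)\ge\nu_k-2hR_f$. If $x<X$, comparing with $(k,f,x+h)$ gives $g'_{k,f}(x)\le\nu_k+2hR_f$. If $x=X$, this last bound follows directly from (\ref{eq:g2}). This proves (\ref{eq:foc}).

\emph{Step 3: Averaging.}
The averaged solution respects the loads and has $z_{k,f}\le X\le\mu_k$. A basic solution has at most $F+K$ positive variables, and each file has at least one. Hence at most $K$ files have more than one active triple. Call these files \emph{split}. Let $V_f$ be the contribution of file $f$ to $V$. A file that is not split has utility at least $V_f$.

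For a split file, draw $(k,x)$ with probability $\pi_{k,f,x}$. The pair $(x,\beta_{k,f}x)$ has mean $(x_f,s_f)$, so the linear term vanishes in expectation. Both $x$ and $x_f$ lie between the smallest active level of $f$ and $X$. Lemma~\ref{lem:tangent} and (\ref{eq:miss}) therefore give
\begin{align*}
V_f-R_fu(x_f,s_f)&\le R_f\,\mathbb E\,D(x_f,s_f;x,\beta_{k,f}x)\\
&\le3\eps^2X^2(\gamma+hR_f).
\end{align*}
Next, average the inequality $R_f\le g_{k,f}(x)+R_fe^{-x}$ over $(k,x)$ and use (\ref{eq:miss}). This gives $R_f\le2V_f+6\gamma$. By (\ref{eq:gamma}), the split files thus have total demand at most $3V$. Hence
\begin{align}\label{eq:avg}
V-\cU\le3\eps^2X^2\Big(\frac Vm+3hV\Big)=O\Big(\frac{X^2}{M\mu^3}\Big)V.
\end{align}

\emph{Step 4: Selection.}
Call a variable of $\pi$ \emph{floating} if it lies in $(0,1)$. Suppose that there are $Q>0$ floating variables. Hold all other variables fixed. Impose the equation of each file that has a floating variable, and fix the load of each group that has at least three. A file with a floating variable has at least two, so there are at most $Q/2+Q/3<Q$ equations. Move along a non-zero solution of the homogeneous system until a floating variable reaches $0$ or $1$, and repeat.

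This process takes polynomial time and selects one active triple per file. The load of a group changes only after the group has at most two floating variables, so it changes by at most $2X$ in total.

Let $G$ be the sum of $\hat g$ over the selected triples. Since they are active, (\ref{eq:dual}) and (\ref{eq:gamma}) give
\begin{align}\label{eq:G}
G=V+\sum_k\nu_k(Z_k-M\mu_k)\le2V.
\end{align}
Let $1+t_k$ be the factor applied to group $k$, with $t_k=0$ if the group is not rescaled. Such a group had a slack constraint in (P2), and so $\nu_k=0$. For every $k$, therefore,
\begin{align}\label{eq:t}
\nu_kt_kZ_k=\nu_k(M\mu_k-Z_k),\quad|t_k|\le\frac{4X}{m}\le\frac1X\le\frac12.
\end{align}
After rescaling, all loads are feasible and all levels are at most $2X\le\mu$.

For a selected triple, write $g=g_{k,f}$ and $t=t_k$. We have $|t|x\le\min\{x,1\}$ and $x^2e^{-x/2}\le3\min\{x,1\}$. Taylor's formula, with (\ref{eq:g1}), (\ref{eq:g2}) and (\ref{eq:foc}), yields
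\begin{align*}
g((1+t)x)&\ge g(x)+txg'(x)-R_ft^2x^2e^{-x/2}\\
&\ge(1-4h-6t^2)\,g(x)+\nu_ktx.
\end{align*}
Sum this over the files. By (\ref{eq:G}) and (\ref{eq:t}), the terms $\nu_ktx$ add up to $V-G$. Hence
\begin{align}\label{eq:sel}
V-\cU\le\Big(4h+\frac{96X^2}{m^2}\Big)G=O\Big(\frac{X^2}{M^2\mu^2}\Big)V.
\end{align}

The bound (\ref{eq:avg}) is $O(\Delta)V$ when $M\le\mu$, and (\ref{eq:sel}) is $O(\Delta)V$ when $M>\mu$. Step~1 completes the proof. \hfill$\square$

\section{Proof for Theorem \ref{thm:hard}}\label{app:hard}
Take a graph from Lemma~\ref{lem:orient}. By using disjoint copies, we may assume that $K$ exceeds any given function of $\mu$ and $M$. Let $L=(\ln m)/3$. By (\ref{eq:range}), $L$ is large, while $\eps L$ and $L/m$ are small.

We use the convex function $\phi(y)=e^{-y}-1+y$. It increases as $y$ moves away from zero in either direction. It satisfies $\phi(y)\ge\phi(|y|)$, and $\phi(y)\ge y^2/3$ for $|y|\le1$.

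\emph{Step 1: Construction.}
Each vertex $k$ becomes a group with $\mu_k=\mu$, so that $\sum_fz_{k,f}=m$. Put $\theta_k=2/3$ on one side of the bipartition and $\theta_k=1/3$ on the other, and let $\nu_k=1+\eps\theta_k$. Each file $f$ has a nominal level $\ell_f$ and a set $\cO_f$ of \emph{owners}.
\begin{itemize}
\item Each edge gives an \emph{edge file}, owned by its two endpoints. Its nominal level is $L$ times its weight.
\item Each group $k$ is the sole owner of $m$ \emph{private files}, of nominal level $1-b_kL/m\in[1/2,1]$.
\end{itemize}
An owner $k$ has demand $\theta_ke^{\ell_f}$ for $f$. The total demand is
\[
R_f=e^{\ell_f}(1+\eps\ell_f\sigma_f).
\]
Here $\sigma_f=\theta_k$ for a private file of group $k$, while $\sigma_f\in[1/3,2/3]$ is chosen in Step~2 for an edge file. There are at most $2K$ edges and $e^{3L}=m$, so $\sum_fR_f<10Km$.

The part of $R_f$ that does not come from the owners is positive, and we call it the \emph{background demand}. Until Step~6, we let it be served by neighbours only. The resulting utility is
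\[
\widetilde\cU=\sum_f\Big[R_f-\Big(R_f-\eps e^{\ell_f}\sum_{k\in\cO_f}\theta_kz_{k,f}\Big)e^{-x_f}\Big].
\]

\emph{Step 2: Costs of a single file.}
Fix a file and drop its index. For $x\ge0$, define
\[
J_k(x)=\big(R-\mathbf 1_{\{k\in\cO\}}\,\eps\theta_ke^{\ell}x\big)e^{-x}+\nu_kx .
\]
For an owner $k$, put $y=x-\ell$ and $\tau_k=\eps\ell(\sigma-\theta_k)$. Then
\[
J_k'(x)=e^{-y}\big(\psi_k(y)-\tau_k\big),\quad\psi_k(y)=\nu_k(e^y-1)+\eps\theta_ky.
\]
We have $\psi_k(0)=0$ and $\psi_k'(y)\ge e^y$, and $1/3\le\psi_k'\le4$ on $[-1,1]$. Since $|\tau_k|\le\eps\ell/3$ is small, $J_k$ has a unique minimizer $\bar x_k=\ell+y_k$. Here $y_k$ has the sign of $\tau_k$, and
\begin{align}\label{eq:yk}
|\tau_k|/4\le|y_k|\le3|\tau_k|\le\eps\ell.
\end{align}
In particular, $\bar x_k=\ell$ for a private file. The bound $\psi_k'(y)\ge e^y$ also gives $|J_k'(x)|\ge|1-e^{\bar x_k-x}|$. Integrating,
\begin{align}\label{eq:owner}
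J_k(x)-J_k(\bar x_k)\ge\phi(x-\bar x_k).
\end{align}

For an edge file with owners $k$ and $k'$, both functions take the value $Re^{-\ell}+\ell$ at $x=\ell$. If $\sigma=\theta_k$, this value is the minimum of $J_k$, so $\min J_k\ge\min J_{k'}$. If $\sigma=\theta_{k'}$, the reverse inequality holds. By continuity, we can choose $\sigma\in[1/3,2/3]$ so that the two minima are equal. We make one such choice for each of the two weights. The numbers $\tau_k$ and $\tau_{k'}$ lie on opposite sides of zero and differ by $\eps\ell/3$. By (\ref{eq:yk}),
\begin{align}\label{eq:sep}
|\bar x_k-\bar x_{k'}|\ge\eps L/12.
\end{align}

For either kind of file, let $J^*$ be the owners' common minimum. We claim that every non-owner $j$ and every owner $k$ satisfy
\begin{align}\label{eq:nonowner}
J_j(x)-J^*\ge\tfrac12\phi(x-\bar x_k)+\tfrac14\eps x.
\end{align}
Indeed,
\[
J_j(x)-J_k(x)=\eps x\big[\theta_j-\theta_k(1-e^{\ell-x})\big].
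\]
If $x\le\ell+1/8$, the bracket is at least $1/4$, and (\ref{eq:owner}) gives the claim. If $x>\ell+1/8$, the bracket is at least $-1/3$, and $x-\bar x_k\ge1/16$. Then $\phi(x-\bar x_k)=\Omega(x-\bar x_k)=\Omega(x/L)$. This is at least $2\eps x$ because $\eps L$ is small, and (\ref{eq:owner}) again gives the claim.

\emph{Step 3: The utility as a sum of penalties.}
Given a placement, put $q_{k,f}=z_{k,f}/x_f$. If $x_f=0$, let $q_{k,f}=1$ for one owner and $0$ for the other groups. Define the penalty
\[
P_f=\sum_kq_{k,f}\big(J_{k,f}(x_f)-J_f^*\big).
\]
Every term of this sum is non-negative, by (\ref{eq:owner}) and (\ref{eq:nonowner}). Since $\sum_fz_{k,f}=m$,
\begin{align}\label{eq:pen}
\widetilde\cU=U_0-\sum_fP_f,\quad U_0=\sum_f(R_f-J^*_f)+m\sum_k\nu_k.
\end{align}
Let $\rho_f=\sum_{j\notin\cO_f}z_{j,f}$ be the load that non-owners put on $f$. The same two inequalities give
\begin{align}\label{eq:P}
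P_f\ge\tfrac12\min_{k\in\cO_f}\phi(x_f-\bar x_{k,f})+\tfrac14\eps\rho_f.
\end{align}

\emph{Step 4: Case (N).}
We show that, for an absolute $\delta_3>0$, every placement satisfies
\begin{align}\label{eq:Gamma}
\sum_fP_f\ge\Gamma:=\delta_3KL^2\min\{\eps^2,1/m\}.
\end{align}

Call an edge file \emph{clean} if $P_f\le\delta_2\eps^2L^2$, where $\delta_2>0$ is a small absolute constant. For a clean file, (\ref{eq:P}) and (\ref{eq:yk}) give $|x_f-\ell_f|\le1$ and $\rho_f\le4\delta_2L$. Let $k'$ be an owner whose minimizer is farthest from $x_f$, and let $k$ be the other owner. By (\ref{eq:sep}), $|x_f-\bar x_{k',f}|\ge\eps L/24$. Then (\ref{eq:owner}) gives $P_f\ge q_{k',f}\,\eps^2L^2/1728$, so $q_{k',f}\le1728\,\delta_2$. For small $\delta_2$ and large $L$, it follows that
\begin{align}\label{eq:clean}
z_{k',f}\le L/8,\qquad|z_{k,f}-\ell_f|\le L/8.
\end{align}
Give this edge to $k$. Assign the edges that are not clean arbitrarily.

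If at least $\delta_1K/4$ edge files are not clean, their penalties total $\Omega(K\eps^2L^2)$, and (\ref{eq:Gamma}) holds. Otherwise, at least $\delta_1K/2$ unsatisfied vertices have only clean edges. Let $k$ be one of them. It has at most four edges, so by (\ref{eq:clean}) its load on its own edge files differs from $b_kL$ by at least $L/2$. Its total load is $m$, and the nominal levels of its private files sum to $m-b_kL$. Hence
\[
\frac L2\le\sum_{f\text{ private to }k}\big(|x_f-\ell_f|+\rho_f\big)+\sum_{f:\,k\notin\cO_f}z_{k,f}.
\]
Summing over these vertices gives
\[
\frac{\delta_1KL}{4}\le\sum_{f\text{ private}}|x_f-\ell_f|+2\sum_f\rho_f.
\]

If $\sum_f\rho_f\ge\delta_1KL/16$, then (\ref{eq:P}) gives a total penalty of $\Omega(K\eps L)$, which is $\Omega(K\eps^2L^2)$. Otherwise, the average of $|x_f-\ell_f|$ over the $Km$ private files is at least $\delta_1L/(8m)$. By (\ref{eq:P}) and Jensen's inequality, the total penalty is then at least
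\[
\frac{Km}{2}\,\phi\Big(\frac{\delta_1L}{8m}\Big)=\Omega\Big(\frac{KL^2}{m}\Big).
\]
This proves (\ref{eq:Gamma}).

\emph{Step 5: Case (Y).}
Take an assignment that satisfies all vertices. Let each edge file be cached only by the group $k$ that receives it, at level $\bar x_{k,f}$. Its penalty is zero. By (\ref{eq:yk}), group $k$ has now used a load $b_kL+e_k$ with $|e_k|\le3\eps L$. Let it cache each of its private files at level $\ell_f-e_k/m$.

Every load now equals $m$, and every level lies between $0$ and $3L+1\le\mu$, so this is a placement. For a private file, $J_k'(\ell_f)=0$ and $J_k''=O(1)$ near $\ell_f$, so the penalty is $O(e_k^2/m^2)$. The total penalty is $O(K\eps^2L^2/m)=O(\eps\Gamma)$, which is at most $\Gamma/10$.

\emph{Step 6: An instance with social weights.}
We make three changes.

First, the owner demands, the background demands and the numbers $J_f^*$ take finitely many values, which depend only on $\mu$ and $M$. There are at most $K(m+2)$ files. We can therefore replace these values by fixed positive rationals, so that $\widetilde\cU$ changes by at most $\Gamma/20$ at every placement and $U_0$ is known to within $\Gamma/20$.

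Second, divide the background demand of each file equally among the $K$ groups. This demand can now also be met from the requester's own cache. The utility of any placement rises by at most $\sum_f(R_f/K)\,\eps x_fe^{-x_f}\le10m$. All demands are now positive, and each group has total demand less than $S=20m$.

Third, add $2K^2Sm$ new files. Each group spreads evenly over them the demand that it needs to reach a total of $S$. Each new file then has $R_f\le1/(2Km)$. Since $u(x_f,s_f)\le2x_f$ and $\sum_fx_f=Km$, the new files contribute at most $1$ to the utility of any placement. By (\ref{eq:marg}), moving cache space from them to the old files cannot lower the utility of the old files. The optimum therefore changes by at most $1$.

Dividing the demands by $S$ gives positive rational request distributions, and the instance has size polynomial in $K$. Take $w_k=1/K$, and let $K$ be so large that $10m+1\le\Gamma/20$. Then $KS\,\cU^*$ is within $\Gamma/10$ of the maximum of $\widetilde\cU$. By (\ref{eq:pen}) and Steps~4 and~5,
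\begin{align*}
KS\,\cU^*&\ge U_0-\Gamma/5&&\text{in case (Y)},\\
KS\,\cU^*&\le U_0-9\Gamma/10&&\text{in case (N)}.
\end{align*}
Compute a rational $v$ with $U_0-2\Gamma/5\le KSv\le U_0-\Gamma/5$. Then $\cU^*\ge v$ in case (Y). In case (N), $\cU^*$ is below $v$ by at least
\[
\frac{\Gamma}{2KS}=\frac{\delta_3\ln^2(M\mu)}{360\,M\mu^2\max\{M,\mu\}}\ge\frac{\delta_3}{360}\,\Delta(\mu,M).
\]
The theorem follows with $C_2=\delta_3/720$. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{Ji} M.~Ji, G.~Caire, and A.~F. Molisch, ``The throughput-outage tradeoff of wireless one-hop caching networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~12, pp. 6833--6859, 2015.

\bibitem{GDZ} Y.~Guo, L.~Duan, and R.~Zhang, ``Cooperative local caching under heterogeneous file preferences,'' arXiv:1510.04516, 2015.

\bibitem{BG} B.~B{\l}aszczyszyn and A.~Giovanidis, ``Optimal geographic caching in cellular networks,'' in \emph{Proc. IEEE ICC}, 2015.

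\bibitem{CPK} Z.~Chen, N.~Pappas, and M.~Kountouris, ``Probabilistic caching in wireless D2D networks: Cache hit optimal vs. throughput optimal,'' arXiv:1611.03016, 2016.

\bibitem{Femto} K.~Shanmugam, N.~Golrezaei, A.~G. Dimakis, A.~F. Molisch, and G.~Caire, ``FemtoCaching: Wireless content delivery through distributed caching helpers,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~12, pp. 8402--8413, 2013.

\bibitem{CY} B.~Chen and C.~Yang, ``Caching policy for cache-enabled D2D communications by learning user preference,'' arXiv:1707.08409, 2017.

\bibitem{LM} M.-C. Lee and A.~F. Molisch, ``Individual preference aware caching policy design in wireless D2D networks,'' arXiv:1903.02705, 2019.

\bibitem{HSK} H.~Hassani, M.~Soltanolkotabi, and A.~Karbasi, ``Gradient methods for submodular maximization,'' in \emph{Proc. NIPS}, 2017.

\bibitem{Bian} A.~A. Bian, B.~Mirzasoleiman, J.~M. Buhmann, and A.~Krause, ``Guaranteed non-convex optimization: Submodular maximization over continuous domains,'' in \emph{Proc. AISTATS}, 2017.

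\bibitem{AE} J.-P. Aubin and I.~Ekeland, ``Estimates of the duality gap in nonconvex optimization,'' \emph{Math. Oper. Res.}, vol.~1, no.~3, pp. 225--245, 1976.

\bibitem{UB} M.~Udell and S.~Boyd, ``Bounding duality gap for separable problems with linear constraints,'' arXiv:1410.4158, 2014.

\bibitem{LST} J.~K. Lenstra, D.~B. Shmoys, and \'E.~Tardos, ``Approximation algorithms for scheduling unrelated parallel machines,'' \emph{Math. Program.}, vol.~46, pp. 259--271, 1990.

\bibitem{BF} J.~Beck and T.~Fiala, ``\,`Integer-making' theorems,'' \emph{Discrete Appl. Math.}, vol.~3, no.~1, pp. 1--8, 1981.

\bibitem{Kann} V.~Kann, ``Maximum bounded 3-dimensional matching is MAX SNP-complete,'' \emph{Inf. Process. Lett.}, vol.~37, no.~1, pp. 27--35, 1991.

\bibitem{Petrank} E.~Petrank, ``The hardness of approximation: Gap location,'' \emph{Comput. Complexity}, vol.~4, no.~2, pp. 133--157, 1994.

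\bibitem{EKS} T.~Ebenlendr, M.~Kr\v{c}\'al, and J.~Sgall, ``Graph balancing: A special case of scheduling unrelated parallel machines,'' \emph{Algorithmica}, vol.~68, no.~1, pp. 62--80, 2014.
\end{thebibliography}

\end{document}
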